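# SYMMETRIC DUAL NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

### Randomized duality for cubic and rational mixed-integer quadratic costs

## I. Introduction

Cottle [5] found a symmetric pair of convex quadratic programs that obey all the duality laws of linear programming, with no constraint qualification. The principal extensions retain convexity. Dantzig, Eisenberg and Cottle [6] treat smooth convex-concave functions under a condition on the Hessian, and McLinden [16] treats structured convex programs. Rockafellar and Wets [19, Theorem 11.42] obtain the full set of laws for convex piecewise linear-quadratic functions. Balas [4] admits integer variables under semidefiniteness and separability assumptions. Without convexity one must randomize, and the usual existence theory for polynomial and quadratic games assumes bounded strategy sets [9, 11, 20].

This paper removes convexity from Cottle's theorem, still without boundedness or a constraint qualification. Each of the two costs may be a cubic polynomial on a polyhedron, or a quadratic with a rational matrix on the mixed-integer points of a rational polyhedron. Certain piecewise combinations are also allowed. Each cost must have an affine minorant, and the coupling remains bilinear. The variables are finitely supported mixed strategies, supplemented by rays. In the convex case single points suffice, and the theorems of [5] and [19] are recovered. Section IV shows that the result fails without rays, for quartic costs, and for cubic or irrational quadratic costs on the integers.

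Let $f$ be a function on $X\subset\mathbb R^n$, let $g$ be a function on $Y\subset\mathbb R^m$, and let $A$ be any real $m\times n$ matrix. The programs are these.

PRIMAL PROBLEM

(1a) Minimize $F(\sigma,\gamma)=f(\sigma)+\gamma$

(1b) subject to $\gamma+y'A\,x(\sigma)+g(y)\ge0$ for all $y\in Y$;

DUAL PROBLEM

(2a) Maximize $G(\tau,\delta)=-g(\tau)-\delta$

(2b) subject to $\delta-y(\tau)'Ax+f(x)\ge0$ for all $x\in X$.

Here $\gamma$ and $\delta$ are real, and $\sigma$ and $\tau$ are *plans* in the sense defined next.

### Notation and Terminology

A prime denotes transposition, and $f^*(w)=\sup_{x\in X}\,(w'x-f(x))$.

A *piece* is a pair $(X_j,f_j)$ of one of two types.

(a) $X_j$ is a nonempty polyhedron, and $f_j$ is a real polynomial of degree at most three.

(b) $X_j$ is the nonempty set of those points of a rational polyhedron at which certain specified coordinates are integers. The function is $f_j(x)=\frac12x'Cx+p'x+\text{const}$, where $C$ is symmetric and rational.

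The pair $(X,f)$ is *admissible* if:

- $X=\bigcup X_j$ and $f(x)=\min\{f_j(x):x\in X_j\}$ for finitely many pieces;
- $\operatorname{conv}X$ is closed;
- $f$ is bounded below on $X$ by an affine function.

By Meyer's theorem [17], the convex hull of each $X_j$ is a polyhedron. The second condition is therefore automatic for a single piece, and in general it makes $\operatorname{conv}X$ a polyhedron [18, Theorem 19.6]. Without the third condition, (2) would be infeasible for every $A$.

**In Sections II and III, $(X,f)$ and $(Y,g)$ are admissible.** Put $P=\operatorname{conv}X$ and $Q=\operatorname{conv}Y$.

A *ray* of $(X,f)$ is a pair $(r,c)\in\mathbb R^n\times\mathbb R$ such that, for some $x$, the points $x+kr$ $(k=0,1,2,\dots)$ lie in $X$ and $f(x+kr)-kc$ is bounded above. It represents a small probability placed far out in the direction $r$.

A *plan* $\sigma$ consists of finitely many points $x_i\in X$ with positive weights $\lambda_i$ summing to one, and finitely many rays $(r_j,c_j)$, possibly none, with positive weights $t_j$. Its *mean* and *cost* are

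$$x(\sigma)=\sum\lambda_ix_i+\sum t_jr_j,\qquad f(\sigma)=\sum\lambda_if(x_i)+\sum t_jc_j .$$

The means of plans are exactly the points of $P$. A plan $\tau$ for $(Y,g)$ has mean $y(\tau)$ and cost $g(\tau)$. Thus (1) and (2) are the problems of the two players in the game with payoff

$$K(x,y)=f(x)-y'Ax-g(y).$$

A problem is *solvable* if it is feasible and attains its extremum. For admissible data the following will be proved.

(i) $\sup G\le\inf F$.

(ii) If both problems are feasible, both are solvable and $\min F=\max G$. There are optimal plans that each use at most $\operatorname{rank}A+1$ points and rays in all.

(iii) If exactly one problem is feasible, that problem is unbounded.

Interchanging $(X,f)$ with $(Y,g)$ and replacing $A$ by $-A'$ turns each problem into the other, apart from the sign of the objective. The pair is therefore symmetric.

*Cottle's data* are

$$X=\mathbb R^n_+,\quad Y=\mathbb R^m_+,\quad f(x)=\tfrac12x'Cx+p'x,\quad g(y)=\tfrac12y'C^*y+b'y,$$

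with $C$ and $C^*$ symmetric. They are admissible exactly when $C$ and $C^*$ are copositive, that is, when their quadratic forms are nonnegative on the orthants. In [5] the matrices must be positive semidefinite.

It is classical that a Lagrangian dual depends only on the convex envelope of the cost. What has to be proved here is that these envelopes need no constraint qualification and that both extrema are attained.

Standard convex analysis is taken from [18]. Hoffman's theorem [12] is used in this form: for each matrix $E$ there is a constant $\kappa$ such that, whenever $Ez\le e$ has a solution, every $z_0$ lies within $\kappa|(Ez_0-e)_+|$ of a solution.

## II. Duality

THEOREM 1: $\sup G\le\inf F$.

PROOF: Suppose $f^*(w)<\infty$ and $(r,c)$ is a ray. Then
$$w'(x+kr)-f^*(w)\le f(x+kr)\le kc+\text{const},$$
so $w'r\le c$. Also $w'x_i\le f(x_i)+f^*(w)$ for $x_i\in X$. Hence for every plan and every $w$,

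$$f(\sigma)+f^*(w)\ge w'x(\sigma).\tag{3}$$

Write $x=x(\sigma)$ and $y=y(\tau)$. The constraints say that $\gamma\ge g^*(-Ax)$ and $\delta\ge f^*(A'y)$. Therefore

$$F-G\ge\big[f(\sigma)+f^*(A'y)-y'Ax\big]+\big[g(\tau)+g^*(-Ax)+y'Ax\big]\ge0.\tag{4}$$

This proves Theorem 1.

Three lemmas prepare for (ii). Part (B) of the first is the cubic Frank–Wolfe theorem of Andronov, Belousov and Shironin [2] in its half-line form; see Klatte [13]. A proof is included for completeness.

LEMMA 1: *Let $q$ be a polynomial of degree at most three, and $\Pi$ a nonempty polyhedron.*

(A) *If $q\ge0$ on $\Pi$, the zeros of $q$ in $\Pi$ form a finite union of polyhedra. These can be taken to be cones if $\Pi$ is a cone and $q$ is homogeneous. They can be taken to be rational cones if $\Pi$ is a rational cone and $q$ is a rational quadratic form.*

(B) *If $\Pi$ contains no line and $q$ is bounded below on every half-line in $\Pi$, then $q$ attains a minimum on $\Pi$.*

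PROOF: (A) Let $Z$ be the set of zeros in the relative interior of a face $\Phi$, and suppose it is nonempty. On the line through two points of $Z$, the polynomial $q$ has two double roots, so it vanishes identically. Thus $Z$ is convex, and $q$ vanishes on $\operatorname{aff}Z$. The polyhedra $\Phi\cap\operatorname{aff}Z$ have the required union.

In the homogeneous case $\operatorname{aff}Z$ is a subspace. For a rational form $d'Cd$, it may be replaced by the rational subspace $\{d\in\operatorname{span}\Phi:Cd\perp\operatorname{span}\Phi\}$, which contains $Z$ and consists of zeros.

(B) Use induction on $\dim\Pi$, the case of a point being trivial. The relative boundary is a nonempty finite union of proper faces, so $q$ has a minimum $\mu$ there. We may assume that $q(x_0)<\mu$ for some $x_0\in\Pi$. It suffices to show that $\{x\in\Pi:q(x)\le q(x_0)\}$ is bounded.

Otherwise this set contains points $x_0+s_kd_k$ with $s_k\to\infty$, $|d_k|=1$ and $d_k\to d$. Then $d$ is a recession direction of $\Pi$, and $-d$ is not. Put $q_k(s)=q(x_0+sd_k)$. For large $k$ the corresponding line meets the relative boundary at some $s_-<0$, so
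$$q_k(s_-)>q_k(0)\ge q_k(s_k).$$
There is also an $s_+>s_k$ with $q_k(s_+)>q_k(s_k)$. Indeed, either the line meets the relative boundary again, or the nonconstant polynomial $q_k$ is bounded below on $[0,\infty)$.

If $q_k$ exceeded $q_k(0)$ somewhere in $(0,s_k)$, its derivative would change sign three times, which is impossible. Passing to the limit gives $q(x_0+sd)\le q(x_0)$ for all $s\ge0$. This polynomial in $s$ is also bounded below for $s\ge0$, so it is constant. But the line $x_0+\mathbb Rd$ meets the relative boundary, where $q\ge\mu$. This contradiction proves (B).

The next lemma separates the directions in which $f$ grows linearly from a set on which it grows at least quadratically.

LEMMA 2: *There are finitely many rays $(r_j,c_j)$ and a function $\theta(x)=\alpha|x|^2-\beta$, $\alpha>0$, with the following properties.*

- *The set on which $f^*$ is finite is the polyhedron $D_f=\{w:w'r_j\le c_j\text{ for all }j\}$.*
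- *For each $w\in D_f$, the function $f(x)-w'x$ attains its minimum over $X$ at some point where $f\ge\theta$.*

REMARK: The subdivision used in case (b) below is that of Del Pia, Dey and Molinaro [7]; see also [3]. The convexity region of a cubic, used in case (a), is studied in [1]. For a quadratic on a polyhedral cone, the polyhedrality of $D_f$ is in [15, Lemma 3].

PROOF: By the proof of Theorem 1, $f^*=\infty$ outside $D_f$ whichever rays are chosen. So only the second property needs proof.

It is enough to treat a single piece. A ray of a piece is a ray of $(X,f)$, so one may collect all the rays and take the least $\alpha$ and the greatest $\beta$. A piece with the lowest minimum then supplies the required point. After intersecting the pieces with the closed orthants, we may also assume that the underlying polyhedron contains no line. Let $\Gamma$ be its recession cone, and let $w_0$ be the gradient of an affine minorant of $f$.

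*Case (a): the rays.* Let $f_3$ be the cubic part of $f$, and $H(x)$ the Hessian, which is affine in $x$. Then

$$f(x+sd)=f(x)+s\nabla f(x)'d+\tfrac12s^2d'H(x)d+s^3f_3(d).\tag{5}$$

Because of the affine minorant, $f_3\ge0$ on $\Gamma$. For the same reason, $d'H(x)d\ge0$ for all $x\in X$ whenever $d\in\Gamma$ and $f_3(d)=0$. For each nonempty face $\Phi$ of $X$, define

$$Z_\Phi=\{d\in\Gamma: f_3(d)=0,\ d'H(x)d=0\text{ for all }x\in\Phi\}.$$

A nonnegative affine function on $\Phi$ that vanishes at a relative interior point vanishes throughout $\Phi$. So the last condition can be tested at any one such point. Two applications of Lemma 1(A) now show that $Z_\Phi$ is a finite union of polyhedral cones.

Let $r$ be a generator of one of these cones. By (5), $\nabla f(x)'r\ge w_0'r$ on $\Phi$. By Lemma 1(B), $\nabla f(x)'r$ attains a minimum $c$ on $\Phi$, and then $(r,c)$ is a ray. Take all these rays, for all faces.

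Let $w\in D_f$, and consider a half-line $x+\mathbb R_+d$ in $X$, with $x$ in the relative interior of $\Phi$. By (5), $f-w'(\cdot)$ is bounded below on it if $d\notin Z_\Phi$. If $d\in Z_\Phi$, this function is affine on the half-line, with slope $(\nabla f(x)-w)'d$. The slope is nonnegative, because $d$ is a nonnegative combination of generators for which it is nonnegative. By Lemma 1(B), a minimizer over $X$ exists.

*Case (a): the growth.* Let $x$ be a minimizer, lying in the relative interior of the face $\Phi$. Let $L$ be the subspace parallel to $\Phi$, and $H_L(z)$ the restriction of the form $H(z)$ to $L$. The convex set

$$\Omega=\{z\in\operatorname{aff}\Phi:H_L(z)\text{ is positive semidefinite}\}$$

contains $x$. Fix $z_0$ in its relative interior. Let $N\subset L$ be the kernel of $H_L(z_0)$, and $\pi$ the orthogonal projection onto $N^\perp$. These objects depend only on $\Phi$.

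For any $z\in\Omega$, the point $z_0$ is a proper convex combination of $z$ and a point of $\Omega$. Hence $N$ lies in the kernel of $H_L(z)$. Since $H_L$ is affine, the same holds for all $z\in\operatorname{aff}\Omega$.

Put $u=x-z_0$. By Hoffman's theorem there is $\hat x\in\Phi\cap\operatorname{aff}\Omega$ with

$$\pi\hat x=\pi x,\qquad|\hat x|\le\kappa(1+|\pi u|),$$

where $\kappa$ depends only on $\Phi$. Since $e=\hat x-x$ lies in $N$, the function $\nabla f(z)'e$ is constant on $\operatorname{aff}\Omega$. At $z=x$ it equals $w'e$. Thus
$$f(\hat x)-f(x)=w'e=\nabla f(z_0)'e,$$
and $\hat x$ is also a minimizer. Taylor's formula for a cubic gives

$$f(x)=f(z_0)+\nabla f(z_0)'u+\tfrac13u'H(z_0)u+\tfrac16u'H(x)u .$$

The last term is nonnegative. Consequently

$$f(\hat x)\ge f(z_0)+\nabla f(z_0)'(\hat x-z_0)+\mu|\pi u|^2,$$

where $\mu>0$ depends only on $\Phi$. With the bound on $|\hat x|$, this gives $f(\hat x)\ge\alpha|\hat x|^2-\beta$. There are finitely many faces, so one choice of $\alpha$ and $\beta$ serves for all.

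*Case (b).* Put $q(d)=d'Cd$. The affine minorant forces $q\ge0$ at the integer vectors of $\Gamma$, hence on $\Gamma$.

We claim that $\Gamma$ is a finite union of cones, each generated by integer vectors of two kinds. The *null* generators are zeros of $q$. The others generate a cone on which $q$ is positive away from the origin.

The claim is clear if $q>0$ on $\Gamma\setminus\{0\}$. Otherwise Lemma 1(A) provides an integer zero $r\ne0$ in $\Gamma$. Since $\Gamma$ contains no line, it is the union of the cones $\Gamma_1+\mathbb R_+r$ over its proper faces $\Gamma_1$. The claim follows by induction on the dimension.

For a null generator $r$, a point $x\in X$ and an integer $k\ge0$, we have $x+kr\in X$ and

$$f(x+kr)=f(x)+k(Cx+p)'r .$$

So $(Cx+p)'r\ge w_0'r$ on $X$. This affine function attains a minimum $c$ on the polyhedron $\operatorname{conv}X$, hence on $X$, and $(r,c)$ is a ray. Take all these rays. For $w\in D_f$, adding a null generator to a point of $X$ never lowers $f-w'(\cdot)$.

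Write the underlying polyhedron as $\Pi_0+\Gamma$, with $\Pi_0$ a polytope. Each $x\in X$ has the form $x_0+d+\sum t_rr$. Here $x_0\in\Pi_0$, the $t_r\ge0$ multiply the null generators of one of the cones, and $d$ is a nonnegative combination of its other generators.

Let $X^\circ$ be the closed set of points of $X$ having such a form with all $t_r\le1$. Then $x-\sum\lfloor t_r\rfloor r\in X^\circ$, so $f-w'(\cdot)$ has the same infimum on $X^\circ$ as on $X$. A point of $X^\circ$ differs from its $d$ by a bounded vector, and $q(d)\ge\mu|d|^2$ with $\mu>0$. Hence $f\ge\theta$ on $X^\circ$ for suitable $\alpha$ and $\beta$, and the infimum is attained there. This completes the proof.

Now put $h=\max(f,\theta)$ on $X$, and define its convex envelope

$$\varphi(\xi)=\inf\Big\{\sum\lambda_ih(x_i):\ \xi=\sum\lambda_ix_i,\ x_i\in X,\ \lambda_i\ge0,\ \sum\lambda_i=1\Big\}.$$

The function $\varphi$ is convex, finite exactly on $P$, and at least $\theta$. Moreover $\varphi^*=h^*$, so Lemma 2 gives

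$$\varphi^*=f^*\quad\text{on }D_f.\tag{6}$$

LEMMA 3: *For $\xi\in P$ the infimum defining $\varphi(\xi)$ is attained. The function $\varphi$ is closed, and it is Lipschitz on bounded subsets of $P$. If $\xi$ ranges over a bounded set, every $w\in\partial\varphi(\xi)$ can be written as a uniformly bounded element of $\partial\varphi(\xi)$ plus a normal to $P$ at $\xi$.*

REMARK: For a Lipschitz function on a single polytope, the Lipschitz continuity of the envelope is known; see Laraki [14].

PROOF: *Step 1.* Let $B$ be a box meeting $X$, and define $\varphi_B$ in the same way, using only points of $X\cap B$. This set is a finite union of polytopes $S_l$, and $h(x)=\min\{h_l(x):x\in S_l\}$ with each $h_l$ Lipschitz on $S_l$. The convex hull of the graphs of the $h_l$ is compact, so the infimum defining $\varphi_B$ is attained. We show that $\varphi_B$ is Lipschitz on $\operatorname{conv}(X\cap B)$.

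Let the columns of $V$ list the vertices of $S_1$, then those of $S_2$, and so on. For a vector $\mu\ge0$ supported on the columns of one $S_l$, set

$$\hat h(\mu)=|\mu|_1\,h_l(V\mu/|\mu|_1),\qquad\hat h(0)=0 .$$

Since each $h_l$ is bounded and Lipschitz, these functions have a common Lipschitz constant $M$ in the norm $|\cdot|_1$. The number $\varphi_B(\xi)$ is the least value of $\sum_i\hat h(\mu^i)$ over finite families of such vectors whose sum $\nu$ satisfies $V\nu=\xi$ and $|\nu|_1=1$.

Take an optimal family for $\xi$, and let $\tilde\xi\in\operatorname{conv}(X\cap B)$. Hoffman's theorem gives $\tilde\nu\ge0$ with

$$V\tilde\nu=\tilde\xi,\qquad|\tilde\nu|_1=1,\qquad|\tilde\nu-\nu|_1\le\kappa|\tilde\xi-\xi| .$$

Where $\tilde\nu_k<\nu_k$, multiply the $k$-th entry of every $\mu^i$ by $\tilde\nu_k/\nu_k$. Where $\tilde\nu_k>\nu_k$, add to the family the $k$-th unit vector times $\tilde\nu_k-\nu_k$. The new family sums to $\tilde\nu$, and the total change is $|\tilde\nu-\nu|_1$. Hence $\varphi_B(\tilde\xi)\le\varphi_B(\xi)+M\kappa|\tilde\xi-\xi|$.

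*Step 2.* Given $\rho$, we find a box $B$ such that $\varphi=\varphi_B$ on $\{\xi\in P:|\xi|<\rho\}$. Write $P=\operatorname{conv}W+\operatorname{cone}\{d_1,\dots,d_s\}$ with $W$ finite. A bounded subset of $P$ lies in a polytope contained in $P$, so $\varphi$ is bounded on it.

Let $\xi$ be in the relative interior of $P$, with $|\xi|<\rho$, and take $w\in\partial\varphi(\xi)$. The numbers $w'd_i\le\varphi(\xi+d_i)-\varphi(\xi)$ have an upper bound depending only on $\rho$. By Hoffman's theorem, $w=u+v$, where $v'd_i\le0$ for all $i$ and $|u|\le M_\rho$. The linear function $v'x$ attains its maximum over $P$ at some $\xi_0\in W$.

For $x\in X$ define
$$e(x)=h(x)-\varphi(\xi)-w'(x-\xi)\ge0 .$$
Since $\varphi(\xi)+w'(\xi_0-\xi)\le\varphi(\xi_0)$ and $v'(x-\xi_0)\le0$,

$$e(x)\ge\theta(x)-\varphi(\xi_0)-M_\rho|x-\xi_0| .$$

So $e(x)\ge1+|x|$ outside a box $B$ that depends only on $\rho$.

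Along a minimizing sequence of representations of $\xi$, we have $\sum\lambda_ie(x_i)\to0$. The sum of $\lambda_i(1+|x_i|)$ over the points outside $B$ therefore tends to zero. Delete those points and renormalize the weights. The new means tend to $\xi$. Since $h\ge-\beta$, the new costs have upper limit at most $\varphi(\xi)$. By Step 1, $\varphi_B(\xi)\le\varphi(\xi)$.

Any other $\xi\in P$ with $|\xi|<\rho$ can be approached along a segment from the relative interior. The continuity of $\varphi_B$ and the convexity of $\varphi$ then give the same inequality. The reverse inequality is trivial. This proves attainment and the Lipschitz property. Since $P$ is closed, $\varphi$ is closed.

*Step 3.* Take a box containing the given bounded set in its interior. The restriction of $\varphi$ to this box extends to a convex Lipschitz function $\tilde\varphi$ on $\mathbb R^n$, by infimal convolution with a multiple of the norm. Near $\xi$, the function $\varphi$ is $\tilde\varphi$ plus the indicator of $P$. By the sum rule, $\partial\varphi(\xi)$ is $\partial\tilde\varphi(\xi)$ plus the normal cone of $P$ at $\xi$. This proves the last assertion.

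The main result can now be proved.

THEOREM 2: *Let $(X,f)$ and $(Y,g)$ be admissible. If (1) and (2) are both feasible, then both are solvable, and $\min F=\max G$.*

PROOF: Let $R_1$ and $c_1$ collect the directions and costs of the rays of Lemma 2, so that $D_f=\{w:R_1'w\le c_1\}$. Let $R_2$, $c_2$ and $\psi$ be the counterparts of $R_1$, $c_1$ and $\varphi$ for $(Y,g)$. Put

$$S=\begin{pmatrix}0&A'\\-A&0\end{pmatrix},\quad R=\begin{pmatrix}R_1&0\\0&R_2\end{pmatrix},\quad c=\begin{pmatrix}c_1\\c_2\end{pmatrix},\quad\Lambda(\xi,\eta)=\varphi(\xi)+\psi(\eta).$$

The matrix $S$ is skew-symmetric. Feasibility of both problems means that some $z_0\in P\times Q$ satisfies $R'Sz_0\le c$.

For $\varepsilon\ge0$, consider the following system in $\zeta=(\xi,\eta)$ and $t=(t_1,t_2)$, where $z=(x,y)=\zeta+Rt$:

$$Sz\in\partial\Lambda(\zeta),\qquad t\ge0,\qquad c+\varepsilon t-R'Sz\ge0,\qquad t'(c+\varepsilon t-R'Sz)=0.\tag{7}$$

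We solve (7) for $\varepsilon>0$, then for $\varepsilon=0$, and then read off optimal plans.

*Solution for $\varepsilon>0$.* Define
$$U_1(\xi,t_1)=\varphi(\xi)+c_1't_1+\tfrac\varepsilon2|t_1|^2$$
for $t_1\ge0$, and $U_1=\infty$ otherwise. Define $U_2(\eta,t_2)$ likewise. Both functions are closed, proper and convex, and they grow at least quadratically. In particular $U_2^*$ is finite everywhere.

With $T=(I\ R_2)'A(I\ R_1)$, the function $U_1(a)+U_2^*(-Ta)$ is closed and coercive, so it has a minimizer $a_1$. The sum and chain rules [18, Theorems 23.8 and 23.9] give $a_2$ with
$$T'a_2\in\partial U_1(a_1),\qquad-Ta_1\in\partial U_2(a_2).$$
With $a_1=(\xi,t_1)$ and $a_2=(\eta,t_2)$, these inclusions are (7).

*An estimate.* For a solution of (7), skew symmetry gives
$$(Sz)'\zeta=-t'R'Sz=-c't-\varepsilon|t|^2,\qquad(Sz)'z_0=-(Sz_0)'(\zeta+Rt).$$
The subgradient inequality $\Lambda(z_0)\ge\Lambda(\zeta)+(Sz)'(z_0-\zeta)$ therefore becomes

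$$\Lambda(z_0)\ge\Lambda(\zeta)-(Sz_0)'\zeta+t'(c-R'Sz_0)+\varepsilon|t|^2 .$$

The third term on the right is nonnegative, and $\Lambda$ grows at least quadratically. Hence the solutions $(\zeta^\varepsilon,t^\varepsilon)$ have $\zeta^\varepsilon$ and $\varepsilon|t^\varepsilon|^2$ bounded. In particular, $\varepsilon t^\varepsilon\to0$ as $\varepsilon\to0$.

*Solution for $\varepsilon=0$.* Write $P\times Q=\{\zeta:E\zeta\le e\}$. By Lemma 3,
$$Sz^\varepsilon=u^\varepsilon+E_I'\mu^\varepsilon,$$
where $u^\varepsilon\in\partial\Lambda(\zeta^\varepsilon)$ is bounded, $\mu^\varepsilon\ge0$, and $I$ indexes the inequalities active at $\zeta^\varepsilon$.

Choose a sequence $\varepsilon\to0$ along which $\zeta^\varepsilon\to\zeta$ and $u^\varepsilon\to u$, and along which both $I$ and the support $J$ of $t^\varepsilon$ are constant. Then $(t^\varepsilon,\mu^\varepsilon)$ solves the following linear system in $(t,\mu)\ge0$:

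$$\begin{aligned}
SRt-E_I'\mu&=u^\varepsilon-S\zeta^\varepsilon,\\
(R'SRt)_j&=(c+\varepsilon t^\varepsilon-R'S\zeta^\varepsilon)_j&&(j\in J),\\
(R'SRt)_j&\le(c+\varepsilon t^\varepsilon-R'S\zeta^\varepsilon)_j,\quad t_j=0&&(j\notin J).
\end{aligned}$$

The coefficients on the left are fixed, and the right-hand sides converge. The right-hand sides for which such a system is solvable form a finitely generated cone, which is closed. So the limiting system has a solution $(t,\mu)$.

Since $\partial\Lambda$ has closed graph, $u\in\partial\Lambda(\zeta)$. The inequalities in $I$ are active at $\zeta$, so $E_I'\mu$ is normal to $P\times Q$ there. Thus $S(\zeta+Rt)=u+E_I'\mu\in\partial\Lambda(\zeta)$, and $(\zeta,t)$ solves (7) with $\varepsilon=0$.

*The plans.* Form $\sigma$ from a representation attaining $\varphi(\xi)$, together with the rays of Lemma 2 weighted by $t_1$. Omit any terms of weight zero. The mean of $\sigma$ is $x$, and $f(\sigma)\le\varphi(\xi)+c_1't_1$ because $f\le h$.

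By (7), the vector $w=A'y$ lies in $D_f\cap\partial\varphi(\xi)$, and $c_1't_1=w'R_1t_1$. By (6), $\varphi(\xi)=w'\xi-f^*(w)$. Therefore

$$f(\sigma)+f^*(A'y)\le y'Ax .$$

In the same way there is a plan $\tau$ with mean $y$ such that
$$g(\tau)+g^*(-Ax)\le-y'Ax .$$

Take $\gamma=g^*(-Ax)$ and $\delta=f^*(A'y)$. Both pairs are feasible, and adding the two inequalities gives $F\le G$. By Theorem 1 both pairs are optimal, and the proof is complete.

THEOREM 3: *If (1) is feasible and (2) is not, then $\inf F=-\infty$. If (2) is feasible and (1) is not, then $\sup G=\infty$.*

PROOF: By symmetry it suffices to prove the first statement. Since (2) is infeasible, the polyhedron $\{R_1'A'y-c_1:y\in Q\}$ misses the nonpositive orthant. Disjoint polyhedra can be strongly separated, so there is $t\ge0$ with

$$y'AR_1t\ge c_1't+1\qquad\text{for all }y\in Q .$$

Let $(\sigma,\gamma)$ be feasible and $s>0$. Add to $\sigma$ the rays of Lemma 2 with weights $st$, and replace $\gamma$ by $\gamma-s(c_1't+1)$. The constraints (1b) still hold, and $F$ falls by $s$. Since $s$ is arbitrary, the theorem follows.

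COROLLARY 1: *If either problem has a finite extremal value, both are solvable and their values agree.*

THEOREM 4 (Joint Solution): *Let $(\sigma,\gamma)$ and $(\tau,\delta)$ be optimal, with means $\bar x$ and $\bar y$. Then every point of $\sigma$ minimizes $K(\cdot,\bar y)$, and every point of $\tau$ maximizes $K(\bar x,\cdot)$. Here these functions mean $f(x)-\bar y'Ax$ on $X$ and $-y'A\bar x-g(y)$ on $Y$, up to constants. Every ray $(r,c)$ of $\sigma$ satisfies $c=\bar y'Ar$, and every ray of $\tau$ satisfies $c=-r'A\bar x$. Optimal plans can be chosen that each use at most $\operatorname{rank}A+1$ points and rays in all.*

PROOF: By Theorem 2, equality holds throughout (4). It therefore holds in each of the inequalities that were summed to obtain (3). These equalities are the assertions about points and rays.

Consequently every plan $\tilde\sigma$ formed from the points and rays of $\sigma$ has cost $\bar y'Ax(\tilde\sigma)-f^*(A'\bar y)$. The vector $(1,A\bar x)$ is a nonnegative combination of the vectors $(1,Ax_i)$ and $(0,Ar_j)$, which lie in a space of dimension $\operatorname{rank}A+1$. By Carathéodory's theorem for cones, at most that many are needed. The reduced plan has the same image $A\bar x$, and hence the same cost, so it is optimal with the same $\gamma$. The argument for $\tau$ is symmetric.

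The next corollary shows that the convex theory is contained in these theorems.

COROLLARY 2: *If $X$ and $f$ are convex, $\sigma$ may be restricted to single points. The same holds for $\tau$ if $Y$ and $g$ are convex. For Cottle's data with $C$ and $C^*$ positive semidefinite, (1) and (2) reduce to the programs of [5].*

PROOF: Extended by $\infty$, the function $f$ is closed and convex. So (3) gives $f(x(\sigma))=f^{**}(x(\sigma))\le f(\sigma)$, and a plan may be replaced by its mean.

For Cottle's data the least admissible $\gamma$ is

$$\sup_{v\ge0}\big\{-(Ax+b)'v-\tfrac12v'C^*v\big\}.$$

If $Ax+C^*y\ge-b$, the expression in braces is at most $y'C^*v-\frac12v'C^*v\le\frac12y'C^*y$. Conversely, a finite supremum is attained at some $v$, by Lemma 1(B). The first-order conditions then show that $y=v$ satisfies $Ax+C^*y\ge-b$ and gives equality.

Thus (1) minimizes $\frac12x'Cx+\frac12y'C^*y+p'x$ subject to $Ax+C^*y\ge-b$ and $x\ge0$, which is Cottle's primal. The dual follows by symmetry. By Theorem 4, a pair of optimal points solves both of Cottle's programs.

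For Cottle's data without convexity, rays are not needed to obtain the value.

COROLLARY 3: *For Cottle's data with $C$ and $C^*$ copositive, suppose that at least one of (1) and (2) is feasible. Then*
$$\inf_\sigma\sup_\tau\mathbb E\,K=\sup_\tau\inf_\sigma\mathbb E\,K,$$
*where $\sigma$ and $\tau$ range over finitely supported probability distributions on the orthants.*

PROOF: By Theorems 2 and 3, $\inf F=\sup G$. It remains to show that forbidding rays changes neither value.

A ray $(r,c)$, starting from $x$, has $r\ge0$, $r'Cr=0$ and $c\ge(Cx+p)'r$. Copositivity and $r'Cr=0$ give $x'Cr\ge0$, so $c\ge p'r$.

Suppose $\sigma$ has $l\ge1$ rays, and let $0<\varepsilon<1$. Give weight $(1-\varepsilon)\lambda_i$ to the point $x_i/(1-\varepsilon)$, and weight $\varepsilon/l$ to the point $lt_jr_j/\varepsilon$. The mean is unchanged. The cost is
$$p'x(\sigma)+\frac{\sum\lambda_ix_i'Cx_i}{2(1-\varepsilon)},$$
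whose limit as $\varepsilon\to0$ is at most $f(\sigma)$. The same construction applies to $\tau$.

REMARK (Lagrangian Duality): Take $Y=\mathbb R^m_+$ and $g(y)=b'y$. Then (1) minimizes $f(\sigma)$ subject to $Ax(\sigma)+b\ge0$, and (2) is the Lagrangian dual

$$\sup_{y\ge0}\ \inf_{x\in X}\ \{f(x)-y'(Ax+b)\}.$$

By Corollary 1, for admissible $(X,f)$ and any real $A$ and $b$, a finite Lagrangian bound is attained by a multiplier and equals the cost of a feasible plan. For linear $f$ on the integer points of a rational polyhedron, this is Geoffrion's theorem [10]. Dey, Meunier and Morán [8] study the linear case on more general integer sets.

## III. Self-Duality

Cottle's self-dual program [5, Theorem 8] also has a nonconvex form. Let $(X,f)$ be admissible and $A$ skew-symmetric, and consider:

(8a) Minimize $f(\sigma)+\gamma$

(8b) subject to $\gamma+x'A\,x(\sigma)+f(x)\ge0$ for all $x\in X$.

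THEOREM 5: *If (8) is feasible, it is solvable and its minimum is zero. Every point of an optimal plan $\sigma$ minimizes $f(x)+x'A\,x(\sigma)$ over $X$.*

PROOF: Problem (8) is (1) with $(Y,g)=(X,f)$. Since $-y'Ax=x'Ay$, its dual has the same constraints and the opposite objective. Both are therefore feasible. By Theorem 2 the minimum is attained and equals its own negative, so it is zero. An optimal pair for (8) is thus optimal for the dual as well, and Theorem 4 gives the last assertion.

## IV. Limits of the Hypotheses

Randomization is unavoidable. If $X=Y=\{-1,1\}$, $f=g=0$ and $A=1$, single points give $\inf F=1$ and $\sup G=-1$.

In the remaining examples $Y$ is an orthant and $g$ is linear, as in the last Remark. The primal constraints are then linear inequalities on the mean $\bar x=x(\sigma)$.

*Rays cannot be omitted.* Let $X=[0,1]\times[0,\infty)$ and $f=x_1x_2$, with constraints $\bar x_1\ge1$ and $\bar x_2\ge1$. A feasible plan without rays uses only points with $x_1=1$, so it costs at least $1$. The point $(1,0)$ with the ray $((0,1),0)$ is feasible and costs $0$. The dual value is $0$, so without rays there is a gap.

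*Degree three cannot be raised to four.* Let $X=\mathbb R^3_+$ and $f=(x_1^2-x_2x_3)^2$, with constraints $\bar x_1\ge1$ and $\bar x_3\le0$. The function $(x_1-\sqrt{x_2x_3})_+^4$ is a closed convex minorant of $f$. Inequality (3) does not use admissibility, and it shows that every feasible plan costs at least $1$. The point $(1,0,0)$ costs exactly $1$.

At $(1,k,1/k)$ the Lagrangian $f+y_1(1-x_1)+y_2x_3$ equals $y_2/k$, so the dual value is $0$. The gap remains even if $f$ is replaced by its closed convex envelope.

*On the integers, neither rationality nor degree two can be dropped.* Let $X=\mathbb Z^n_+$, with the constraint $\bar x_1\ge1$, and let $f$ be either

$$(x_1-\sqrt2\,x_2)^2\qquad\text{or}\qquad x_1^3+2x_2^3+4x_3^3-6x_1x_2x_3 .$$

With $a=(x_1,2^{1/3}x_2,4^{1/3}x_3)$, the cubic equals
$$\tfrac12(a_1+a_2+a_3)\sum_{i<j}(a_i-a_j)^2 .$$
Both forms are positive at every nonzero point of $X$. Hence every ray has $r=0$ and $c\ge0$, and every feasible plan has positive cost.

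Dirichlet's approximation theorem supplies points $u\in X$ with $u_1\to\infty$ and $f(u)/u_1\to0$. Placing weight $1/u_1$ at $u$ and the remainder at the origin gives feasible plans with costs tending to zero. The dual is feasible at $y=0$. Thus both problems are feasible, but (1) is not solvable.
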